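# Tight Bounds on Query Evaluations for Approximate Counting of Database Repairs

Claude

*Autonomous unpublished manuscript*

## Abstract

A database that violates its integrity constraints may have many repairs, and the number of repairs that entail a query measures how far the query can be trusted. Calautti, Livshits, Pieris and Schneider showed that this number admits a fully polynomial-time randomized approximation scheme for every fixed conjunctive query, under primary keys and, more generally, under functional dependencies (FDs) with a left-hand side chain. If the database has $n$ facts and $k$ atoms of the query refer to relations with FDs, their scheme works through up to $n^k$ combinations of such facts. We determine how much of this cost can be removed.

We consider schemes that read the relations with FDs, and learn about the other relations only by evaluating the query on subdatabases of their choice. In the worst case over self-join-free queries, a constant relative error takes $n^{\gamma}$ evaluations, up to polylogarithmic factors, where $\gamma$ is an explicit function of the chains. If each of the $k$ relations has a canonical chain of $d$ FDs with non-empty left-hand sides, then
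$$\gamma=(k-1)\Big(1-\frac1{2d-1}\Big).$$
Thus, primary keys need only polylogarithmically many evaluations, while for $k\ge2$ each increase of $d$ raises the exponent. The lower bound is unconditional, and it extends to a tight trade-off for all approximation ratios from $2$ to $2^n$. It concerns evaluations rather than time. For running time, we show that the exponent of approximate counting for a self-join-free query lies between the exponents of Boolean and minimum-weight evaluation, and that long chains on added attributes bring it arbitrarily close to the latter.

## 1 Introduction

Data collected from several sources often breaks the rules of its schema. One can always delete tuples until the rules hold again, but there is seldom a reason to prefer one way of doing so. It is then natural to consider all of them, and to ask how many support a given answer. This paper is about the cost of estimating that number.

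### 1.1 Database Repairs and Relative Frequency

Repairs were introduced by Arenas, Bertossi and Chomicki [4]. Under functional dependencies (FDs), they are the maximal consistent subsets of the database. The fraction of repairs that entail a query is its *relative frequency*.

Under a primary key, each of the $n$ facts of a database lies in at least a $1/n$ fraction of the repairs. Calautti, Livshits, Pieris and Schneider [8] observed that two FDs can make this fraction exponentially small. The next example takes their observation one step further.

**Example 1.** Consider $\mathit{Plan}(\mathrm{project},\mathrm{design},\mathrm{task},\mathrm{owner})$ with the FDs
$$\mathrm{project}\to\mathrm{design},\qquad \{\mathrm{project},\mathrm{task}\}\to\mathrm{owner}.$$
Call a task disputed if it is listed with two owners. For $i=1,\dots,q$, let project $i$ have designs $j=0,\dots,q-1$, where design $j$ has one undisputed task and $j$ disputed ones. Give project $i$ one more design, with $qi$ disputed tasks. The fraction of repairs that keep design $j$ of project $i$ is
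$$\frac{2^j}{2^q-1+2^{qi}},$$
which is within a factor two of $2^{j-qi}$. Hence, $O(q^3)$ facts produce frequencies of $q^2$ different orders of magnitude. ∎

We will see that the resulting exponent $2/3$ is optimal for these FDs, and that exponents of this kind govern the cost of approximation.

### 1.2 Approximately Counting Database Repairs

A set of FDs has a *left-hand side (LHS) chain* if, for each relation, the left-hand sides are totally ordered by inclusion. The results closest to ours are the following.

- Counting all repairs is in FP for FDs with an LHS chain (up to equivalence), and is $\sharp$P-complete otherwise [19]. Counting the repairs that entail a self-join-free conjunctive query also obeys a dichotomy, proved in [20] for primary keys and in [8] for all FDs.

- Under primary keys, every fixed conjunctive query has a fully polynomial-time randomized approximation scheme (FPRAS) [7, 10]. This was extended to LHS chains in [8], by listing the witnesses of the query and applying the Karp–Luby estimator [16]. It is also shown in [8] that evaluating the query on uniformly sampled repairs can take exponentially many samples. For related probabilistic models, schemes that are also polynomial in the size of the query appear in [6, 9].

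- Dell, Lapinskas and Meeks [11], following Beame et al. [5], estimate the number of edges of a $k$-partite hypergraph using polylogarithmically many tests of whether chosen subsets of the parts span an edge. In database terms, this covers the case where each relation has a primary key and all its facts share one key value.

### 1.3 Main Research Questions

The approximability theorem of [8] treats primary keys and LHS chains alike. Its scheme needs from the query only the combinations of possibly conflicting facts that occur in witnesses. If $k$ atoms refer to relations with FDs, then $O(n^k)$ query evaluations reveal these combinations. The result of [11] suggests that far fewer might do.

***Research Question 1:** How many query evaluations does it take to approximately count the repairs that entail a query, under FDs with an LHS chain?*

An algorithm need not treat query evaluation as a black box, so there is a second question.

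***Research Question 2:** Can approximate counting under LHS chains be made as fast as evaluating the query?*

### 1.4 Summary of Contributions

- We answer Question 1 for all LHS chains, in the worst case over self-join-free queries and up to polylogarithmic factors (Theorem 1). Each chain has a *spread* in $\{0,\frac12,\frac23,\frac34,\dots\}$. Let $\gamma$ be the sum of the spreads of the $k$ relations, omitting a largest one. Then approximation within a factor $2^g$ takes $(n/g)^\gamma$ evaluations, for schemes that access the relations without FDs only through such evaluations. For constant error and non-empty left-hand sides, this gives:

  | Chain on each of the $k$ relations | Evaluations, up to polylogarithmic factors |
  |---|---|
  | one FD, such as a primary key | $1$ |
  | two FDs, as in Example 1 | $n^{2(k-1)/3}$ |
  | three FDs | $n^{4(k-1)/5}$ |
  | $d$ FDs | $n^{(k-1)(2d-2)/(2d-1)}$ |

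  Thus, over all LHS chains, the exponent $k$ can be lowered to $k-1$ and no further. With self-joins it cannot be lowered at all (Proposition 2).

- We show that Question 2, for self-join-free queries, is equivalent to a question that does not mention repairs (Theorem 2 and Corollary 1). At the level of exponents, the answer is yes for all chains and queries if and only if a minimum-weight witness, with weights up to $n$, is always as cheap to evaluate as the Boolean query. We do not settle the latter question.

The central new step is to determine how many orders of magnitude the frequencies of facts can take under a given chain (Lemmas 2 and 3). The lower bound combines this with the antichain argument known from searching sorted multidimensional arrays [17]. The upper bound adapts the strategy of [5, 11], which refines coarse estimates by repeated importance sampling.

**Roadmap.** Sections 2 and 3 fix the notation and the problems. Section 4 analyses frequencies under LHS chains. Sections 5 and 6 address Questions 1 and 2, and Section 7 concludes. The proof of Proposition 1 is in the appendix.

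## 2 Preliminaries

**Databases and Functional Dependencies.** A database $D$ is a finite set of facts over a fixed schema. Two $R$-facts *conflict* under an FD $R:X\to Y$ if they agree on the attributes $X$ but not on $Y$. A *repair* of $D$ under a set $\Sigma$ of FDs is a maximal subset without conflicts.

A relation name is *constrained* if $\Sigma$ has a non-trivial FD over it, and *clean* otherwise. We use the same words for facts and atoms. Clean facts belong to every repair, and different relations are repaired independently.

**Conjunctive Queries.** All conjunctive queries (CQs) are Boolean. A *witness* of $Q$ in $D$ is the image of the atoms of $Q$ under a homomorphism into $D$, and $D\models Q$ means that a witness exists. A *self-join-free* CQ (SJFCQ) repeats no relation name. Its witnesses have one fact per relation, so each of them extends to a repair. When counting repairs, we assume that $Q$ has a constrained atom, since otherwise a single evaluation suffices.

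**Frequencies.** We write $r(D)$ for the number of repairs, and $\mathsf{rfreq}(Q)$ for the fraction of them that entail $Q$. For a fact $f$, let $p(f)$ be the fraction of repairs that contain $f$. We call $-\log p(f)$ the *rarity* of $f$.

**Conventions.** Logarithms are in base two, and $[m]=\{1,\dots,m\}$. The set $\Sigma$ and the query $Q$ are fixed, and constants may depend on them. The number $n\ge2$ is a given upper bound on $|D|$. The notation $\tilde O$ hides factors polynomial in $\log(n/\epsilon)$. Time is measured on a word RAM.

## 3 Problems of Interest

We relate the following three problems.

| Problem | Input | Output |
|---|---|---|
| $\sharp\mathsf{Repairs}(\Sigma,Q)$ | a database $D$ | the number of repairs of $D$ that entail $Q$ |
| $\mathsf{Eval}(Q)$ | a database $D$ | whether $D\models Q$ |
| $\mathsf{MinWeight}(Q)$ | a database whose facts have non-negative integer weights | the least total weight of a witness, or $\infty$ |

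A randomized algorithm approximates a number $x$ with *ratio* $\rho$ if its output lies in $[x/\rho,\rho x]$ with probability at least $2/3$. It has *relative error* $\epsilon\in(0,1)$ if the same holds for $[(1-\epsilon)x,(1+\epsilon)x]$. As usual, the median of $O(\log(1/\delta))$ runs fails with probability at most $\delta$.

**Definition 1 (Evaluation-Based Scheme).** An *evaluation-based scheme* for $\sharp\mathsf{Repairs}(\Sigma,Q)$ is a randomized algorithm that receives $n$ and the constrained facts of $D$, and accesses the rest of $D$ only through *calls*. In a call, it chooses a set $D'$ of constrained facts of $D$ and learns whether $D'$, together with the clean facts of $D$, entails $Q$. ∎

Calls may be adaptive, and $D'$ need not be consistent. Monte Carlo sampling, with any importance distribution computed from the constrained facts, is evaluation-based. So is the FPRAS of [8], once it is run on the sets of at most $k$ constrained facts for which a call answers yes.

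## 4 LHS Chain Functional Dependencies

Every set of FDs with an LHS chain (up to equivalence) has a canonical form [8, 19], which we assume throughout. In this form, the FDs over a constrained relation name $R$ are
$$X_1\to Y_1,\ \dots,\ X_d\to Y_d,\qquad X_1\subsetneq\dots\subsetneq X_d,$$
where the sets $Y_i$ are non-empty, pairwise disjoint, and disjoint from $X_d$.

**Definition 2 (Depth and Spread).** The *depth* of $R$ is $a=2d-1$ if $X_1\neq\emptyset$, and $a=\max\{1,2d-2\}$ if $X_1=\emptyset$. The *spread* of $R$ is $\theta=1-1/a$. ∎

**Blocktrees.** We recall the tree representation of [8, 18]. Let
$$Z_0=\emptyset,\qquad Z_{2i-1}=X_i\cup Y_1\cup\dots\cup Y_{i-1},\qquad Z_{2i}=Z_{2i-1}\cup Y_i .$$
The nodes on level $\ell\in\{0,\dots,2d\}$ of the *blocktree* of $R$ are the classes of $R$-facts that agree on $Z_\ell$. The parent of a node is the class on the previous level that contains it. Nodes on odd levels are *blocks*, and their children are *subblocks*.

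Facts in different children of a block conflict. Facts in different children of an even-level node do not, and neither do facts in the same leaf. Hence $r(v)=1$ at a leaf, and, with $u$ ranging over the children of $v$,
$$r(v)=\sum_u r(u)\ \text{ at a block},\qquad r(v)=\prod_u r(u)\ \text{ at any other inner node}.$$
Since $r(v)\le2^{|v|}$, the numbers on one level have $O(n)$ bits in total, and balanced sums and products compute all of them in time $\tilde O(n)$. In particular, estimating the count and estimating $\mathsf{rfreq}(Q)$ are the same task.

Conversely, every rooted tree with all leaves on level $2d$ is a blocktree, provided that its root has a single child when $X_1=\emptyset$. To see this, create one fact per leaf. For each node on a level $\ell\geq 1$, put a fresh constant in the attributes $Z_\ell\setminus Z_{\ell-1}$ of all facts below it.

**The Most Frequent Witness.** The frequencies of single facts determine $\mathsf{rfreq}(Q)$ up to a polynomial factor.

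**Lemma 1.** *Let $Q$ be an SJFCQ with $k$ constrained atoms. Let $P$ be the maximum of $\prod_{f\in H}p(f)$ over its witnesses $H$, or $0$ if there is none. Then $P\le\mathsf{rfreq}(Q)\le n^kP$.*

*Proof.* A uniformly random repair contains $H$ with probability $\prod_{f\in H}p(f)$, because the facts of $H$ lie in different relations. This event depends only on the constrained facts of $H$, for which there are at most $n^k$ possibilities. Apply the union bound. ∎

**The Range of Rarities.** The next two lemmas explain Definition 2. We define the *rank* of a node on level $\ell$ to be $2d-1-\ell$. For $f\in v$, let $c_v(f)$ be the number of repairs of $v$ that contain $f$. If $u$ is the child of $v$ containing $f$, then
$$c_v(f)=c_u(f)\ \text{ if $v$ is a block},\qquad \frac{c_v(f)}{r(v)}=\frac{c_u(f)}{r(u)}\ \text{ otherwise}.\tag{1}$$

**Lemma 2.** *Let $R$ have depth $a$ and spread $\theta$, and let $g\ge\log n$. The rarities of the $R$-facts of $D$ can be covered by at most $2a\max\{1,n/g\}^{\theta}$ closed intervals of length $g$.*

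*Proof.* For a node $v$, let
$$A_v=\{\log c_v(f): f\in v\},\qquad B_v=\{\log r(v)-\log c_v(f): f\in v\}.$$
Both sets lie in $[0,|v|]$. They are reflections of each other, so they need the same number $N(v)$ of intervals. By (1), $A_v=\bigcup_uA_u$ at a block, and $B_v=\bigcup_uB_u$ at any other inner node.

Put $s_v=|v|/g$. We show by induction on $j\ge1$ that every node of rank $j$ satisfies
$$N(v)\le 2j\max\{1,s_v\}^{1-1/j}.$$
If $j=1$, the children $u$ of $v$ are blocks whose children are leaves. Thus $c_u(f)=1$ and $r(u)\le n$, which gives $B_v\subseteq[0,\log n]$ and $N(v)=1$.

Now let $v$ have rank $j+1$. If $s_v\le1$, then $N(v)=1$. Otherwise, let $\tau=s_v^{j/(j+1)}>1$. In the relevant union, the children with $s_u\le\tau$ contribute only points of $[0,g\tau]$, which $\lceil\tau\rceil\le2\tau$ intervals cover. The other children need at most
$$\sum_{u:\,s_u>\tau}2j\,s_u^{1-1/j}\ \le\ 2j\,\tau^{-1/j}\sum_us_u\ =\ 2j\,\tau^{-1/j}s_v\ =\ 2j\tau$$
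intervals. Hence $N(v)\le2(j+1)\tau$, as required.

The rarities form the set $B_v$ of the root, which has rank $2d-1$. If $X_1=\emptyset$ and $d\ge2$, they also form the set $B_u$ of its only child, which has rank $2d-2$. ∎

The exponent in Lemma 2 is attained, even by rarities that are almost equally spaced.

**Lemma 3.** *Let $R$ have depth $a$, let $g,q\ge1$ be integers, and put $W=q^{a-1}$. In time $O(gq^a)$ one can build a database of $R$-facts that contains facts $f_0,\dots,f_{W-1}$, in distinct leaves, such that for some $\kappa>0$,*
$$\kappa\,2^{-gw}\le p(f_w)\le 2^a\kappa\,2^{-gw}\qquad(0\le w<W).$$
*If $W=1$, the database has a single fact.*

*Proof.* The case $W=1$ is immediate, so let $W>1$. A *switch* is a block with two children, each holding one fact. It has two repairs.

For $j=1,\dots,a$, we build a tree $T_j$ with $O(gq^j)$ facts and a root $v$ of rank $j$. It has marked facts $f_w$, for $0\le w<q^{j-1}$, with
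$$\kappa_j2^{-gw}\le c_v(f_w)/r(v)\le2^j\kappa_j2^{-gw}$$
for some $\kappa_j>0$. The tree $T_1$ is a path ending in a single marked fact.

Given $T_j$, put $m=q^{j-1}$. The root of $T_{j+1}$ has as its children $q$ copies of $T_j$, numbered $i=0,\dots,q-1$. The fact $f_w$ of copy $i$ becomes $f_{im+w}$. We modify the copies as follows.

*Case 1: the root of $T_j$ is on an even level.* Attach $gm(q-1-i)$ switches to the root of copy $i$. This multiplies the number of its repairs containing a given marked fact by $2^{gm(q-1-i)}$. The new root is a block. By (1), the frequency of $f_{im+w}$ in $T_{j+1}$ is the frequency of $f_w$ in $T_j$, times $2^{-gmi}$, times a factor independent of $i$ and $w$.

*Case 2: the root of $T_j$ is a block.* Let it have $r$ repairs, and put $e=\lceil\log r\rceil+1$. Give the root of copy $i$ one more child, consisting of $e+gmi$ switches. There are enough levels for this, since $j\ge2$ in this case. Each marked fact lies in as many repairs of the copy as before, while the copy now has $r+2^{e+gmi}$ repairs, a number between $2^{e+gmi}$ and $2^{e+gmi+1}$. The new root is on an even level, so by (1) it preserves frequencies. The claim follows with $\kappa_{j+1}=\kappa_j\,r\,2^{-e-1}$.

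As $\lceil\log r\rceil\le|T_j|$, in both cases
$$|T_{j+1}|\le q\,(3|T_j|+2+2gq^j)=O(gq^{j+1}).$$
The desired blocktree is $T_a$, with a root added above it if $X_1=\emptyset$. ∎

## 5 The Number of Query Evaluations

We can now state the main result.

**Theorem 1.** *Let $\Sigma$ be a set of FDs with an LHS chain. Let $R_1,\dots,R_k$ be distinct constrained relation names with spreads $\theta_1\ge\dots\ge\theta_k$, and put*
$$\gamma=\theta_2+\dots+\theta_k .$$

1. *For every SJFCQ $Q$ whose constrained relation names are $R_1,\dots,R_k$, the problem $\sharp\mathsf{Repairs}(\Sigma,Q)$ has polynomial-time evaluation-based schemes that achieve relative error $\epsilon$ with $\tilde O(n^\gamma/\epsilon^2)$ calls, and ratio $2^g$, for $1\le g\le n$, with $\tilde O((n/g)^\gamma)$ calls.*

2. *There is such an SJFCQ, over a schema extended with clean relation names, for which every evaluation-based scheme with ratio $2^g$, where $1\le g\le n$, makes*
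$$\Omega\left(\Big(\frac{n}{g+\log n}\Big)^{\gamma}\right)$$
*calls on some database with at most $n$ facts. This holds regardless of its running time.*

We prove the two items in turn.

### 5.1 The Upper Bound

By Lemma 1, minimizing the total rarity of a witness gives a polynomial approximation ratio. The following result, proved in the appendix, shows that a few perturbed instances of this minimization give any relative error.

**Proposition 1.** *Let $\Sigma$ have an LHS chain, and let $Q$ be an SJFCQ. There is an algorithm that approximates $\sharp\mathsf{Repairs}(\Sigma,Q)$ with relative error $\epsilon$, given the answers to $\tilde O(1/\epsilon^2)$ adaptively chosen instances of $\mathsf{Eval}(Q)$ and $\mathsf{MinWeight}(Q)$. Apart from these instances, it reads only constrained facts and takes time $\tilde O(n/\epsilon^2)$.*

*Each instance is a subset of $D$ containing all clean facts. In the weighted instances, clean facts have weight $0$, and the weight of each constrained fact is within $O(\log n)$ of its rarity in $D$.*

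Weighted instances with few distinct weights can be solved with few calls.

**Lemma 4.** *Consider an instance of $\mathsf{MinWeight}(Q)$ on a subset of $D$ that contains all clean facts, with weight $0$. If its $R_i$-facts have at most $N_i\geq 1$ distinct weights, it can be solved with $O(N_2\cdots N_k\log n)$ calls.*

*Proof.* Call $(t_1,\dots,t_k)$ feasible if $Q$ holds when each $R_i$ is restricted to its facts of weight at most $t_i$. One call tests this. The optimum is the least value of $t_1+\dots+t_k$ over the feasible tuples in which each $t_i$ is the weight of an $R_i$-fact. For each choice of $t_2,\dots,t_k$, find the least feasible $t_1$ by binary search. ∎

*Proof of item (1) of Theorem 1.* Apply Lemma 2 with intervals of length $\log n$, and widen each interval by $O(\log n)$. This shows that, in each weighted instance of Proposition 1, the $R_i$-facts have $O(n^{\theta_i}\log n)$ distinct weights. By Lemma 4, a total of $\tilde O(n^\gamma/\epsilon^2)$ calls suffices.

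Now consider the ratio $2^g$. If $g<2k\lceil\log n\rceil$, use the above scheme with $\epsilon=1/2$. Otherwise, let $h=\lfloor g/(2k)\rfloor\ge\log n$. Give each constrained fact a non-negative integer weight within $1$ of its rarity divided by $h$. By Lemma 2, the $R_i$-facts get $O((n/g)^{\theta_i})$ distinct weights. Lemma 4 then finds the optimum $w^*$ with $\tilde O((n/g)^\gamma)$ calls.

If $w^*=\infty$, the count is zero. Otherwise, $2^{-hw^*}$ is within a factor $2^{kh}\le2^{g/2}$ of the number $P$ of Lemma 1. Since $n^k\le2^{g/2}$, it is within a factor $2^g$ of $\mathsf{rfreq}(Q)$. ∎

### 5.2 The Lower Bound

The idea is to hide one comparatively frequent witness among many rare ones. The rare witnesses contribute almost nothing to the count, but they make every call that tests two candidates at once answer yes.

**The Query.** We want the clean facts to specify a set $H$ of $k$-tuples of constrained facts. A single relation listing $H$ could have far more than $n$ facts, so we use a compressed description. Let $Q^\star$ have the atoms
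$$R_i(\bar x_i),\quad C_i(\bar x_i,y_{i1},\dots,y_{ik})\quad(i\in[k]),\qquad S_j(z_{j-1},y_{1j},\dots,y_{kj},z_j)\quad(j\in[k]),$$
where $C_i$ and $S_j$ are new clean relation names and the $\bar x_i$ are disjoint tuples of distinct variables.

Let $F_i$ be a set of $R_i$-facts, each labelled with a word of length $k$ over an alphabet of size $b$. A tuple in $F_1\times\dots\times F_k$ gives a $k\times k$ matrix whose rows are these words. We call $H\subseteq F_1\times\dots\times F_k$ *simple* if it is recognized by an automaton with $O(1)$ states that reads this matrix column by column. Its transitions may depend on the position of the column.

**Lemma 5.** *For every simple $H$, there is a set of $\sum_i|F_i|+O(b^k)$ clean facts under which a call on $D'$ for $Q^\star$ answers yes if and only if $D'$ contains all facts of some tuple in $H$.*

*Proof.* Let $C_i$ list the tuples of $F_i$ with their words. Let $S_j$ list the $O(b^k)$ transitions for column $j$. In $S_1$ keep only transitions from the initial state, and in $S_k$ only transitions to accepting states. Homomorphisms from $Q^\star$ are then the accepting runs on tuples of facts of $D'$. ∎

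**The Adversary.** We use the following standard argument.

**Lemma 6.** *Let $D_0$ and $D_u$, for $u\in U$, be databases with the same constrained facts. Suppose that no output is acceptable for both $D_0$ and some $D_u$, and that each call distinguishes $D_0$ from at most one $D_u$. Then every evaluation-based scheme makes at least $|U|/3$ calls in some run on $D_0$.*

*Proof.* Suppose that it always makes at most $T$ calls on $D_0$. For fixed random bits, the runs on $D_0$ and $D_u$ coincide for all but at most $T$ values of $u$. Hence, for some $u$, they differ with probability at most $T/|U|$. An output acceptable for $D_0$ has probability at least $2/3$ on $D_0$ and at most $1/3$ on $D_u$. Thus $T/|U|\ge1/3$. ∎

*Proof of item (2) of Theorem 1.* We use the SJFCQ $Q^\star$. Let $a_i$ be the depth of $R_i$. For a sufficiently large constant $C$, put
$$G=\lceil 2g+k\log n\rceil+\sum_ia_i+1,\qquad q_i=\max\Big\{1,\Big\lfloor\Big(\frac n{CG}\Big)^{1/a_i}\Big\rfloor\Big\},\qquad W_i=q_i^{a_i-1}.$$
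With $m=\max\{1,n/G\}$, we have $W_i=\Theta(m^{\theta_i})$.

Apply Lemma 3 to each $R_i$ with the parameters $G$ and $q_i$. This gives $O(1+n/C)$ constrained facts, including facts $f_{i,w}$ for $0\le w<W_i$, and numbers $\kappa_i$. Put $\kappa=\prod_i\kappa_i$. We identify the tuple $(f_{1,w_1},\dots,f_{k,w_k})$ with the vector $w=(w_1,\dots,w_k)$.

Let $t=W_1-1$, and define
$$U=\Big\{w:\sum_iw_i=t\Big\},\qquad H_0=\Big\{w:\sum_iw_i>t\Big\},\qquad H_u=H_0\cup\{u\}\quad(u\in U).$$
Every choice of integers $0\le w_i<\min\{W_i,W_1/k\}$, for $i\ge2$, extends to a vector of $U$. Since $W_1=\Omega(W_i)$ for all $i$,
$$|U|=\Omega(W_2\cdots W_k)=\Omega(m^\gamma).$$
It remains to turn these sets into databases to which Lemma 6 applies.

*The databases are small.* Let $b\ge2$ be the least integer with $b^k\ge\max_iW_i$. Label $f_{i,w}$ with the $k$ digits of $w$ in base $b$, least significant first. Write $w_{ij}$ and $t_j$ for the digits of $w_i$ and $t$. An automaton can maintain the carry
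$$e_0=0,\qquad e_j=\Big\lfloor\Big(e_{j-1}+t_j-\sum_iw_{ij}\Big)\Big/b\Big\rfloor\in\{-k,\dots,0\}.$$
We have $e_k=\lfloor(t-\sum_iw_i)/b^k\rfloor$, which is negative exactly when $w\in H_0$. One more bit records whether the columns read so far agree with $u$.

Thus $H_0$ and all $H_u$ are simple, and Lemma 5 gives databases $D_0$ and $D_u$. Since $b^k=O(\max_iW_i)$, each has $O(1+n/C)$ facts. This is at most $n$ when $C$ and $n$ are large enough.

*The counts are far apart.* By Lemmas 1 and 3, the relative frequency of $Q^\star$ in $D_u$ is at least $\kappa2^{-Gt}$. In $D_0$ it is at most
$$n^k\,2^{\sum_ia_i}\,\kappa\,2^{-G(t+1)}<2^{-2g}\,\kappa\,2^{-Gt}.$$
The two databases have equally many repairs, so no number approximates both counts with ratio $2^g$.

*A call tests one candidate.* Suppose that a call on $D'$ distinguishes $D_0$ from $D_u$. Then $D'$ contains the tuple $u$ and no tuple of $H_0$. Let $v_i$ be the largest $w$ with $f_{i,w}\in D'$. We have $v_i\ge u_i$ for all $i$. We also have $\sum_iv_i\le t=\sum_iu_i$, because $D'$ contains the tuple $v$. Hence $u=v$, so $D'$ determines $u$.

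Lemma 6 now gives $\Omega(m^\gamma)$ calls, and $G=O(g+\log n)$. ∎

### 5.3 Queries with Self-Joins

The FPRAS of [8] also handles self-joins. In that generality, its $O(n^k)$ calls are already optimal for a primary key, because inconsistent witnesses can mask the consistent ones. A related contrast between partite and non-partite oracles for counting hyperedges appears in [12].

**Proposition 2.** *Let $k\ge2$, and let $\Sigma=\{R:A\to B\}$ over $R(A,B)$. There is a CQ with $k$ constrained atoms for which every evaluation-based scheme, with any ratio, needs $\Omega(n^k)$ calls.*

*Proof.* Use $Q^\star$ with $R_1=\dots=R_k=R$, for which Lemma 5 still holds. Take the facts $R(i,j)$ with $i\in[k]$ and $0\le j<m=\lfloor n/C\rfloor$, for a large constant $C$. Label $R(i,j)$ with $k$ digits of $j$, each paired with $i$. The alphabet has size $O(m^{1/k})$.

Let $H_0$ consist of the tuples whose first two facts conflict. For $u\in\{0,\dots,m-1\}^k$, let $H_u$ also contain $(R(1,u_1),\dots,R(k,u_k))$. These sets are simple, since recognizing them only requires comparing letters. The resulting databases have at most $n$ facts, and their counts are $0$ and $1$, respectively.

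A call on an inconsistent set always answers yes. A call on a consistent set answers no for $H_0$, and yes for at most one $H_u$. Lemma 6 gives $m^k/3$ calls. ∎

## 6 The Running Time

We now allow algorithms to read the whole database. The *exponent* of a problem is the infimum of the numbers $c\ge1$ for which a bounded-error randomized algorithm solves it in time $O(n^c)$. We write:

- $\mathsf{eval}(Q)$ for the exponent of $\mathsf{Eval}(Q)$;
- $\mathsf{minw}(Q)$ for the exponent of $\mathsf{MinWeight}(Q)$ with weights at most $n$;
- $\mathsf{apx}(\Sigma,Q)$ for the exponent of approximating $\sharp\mathsf{Repairs}(\Sigma,Q)$ with ratio $2$.

To separate the effect of the FDs from that of the joins, we put FDs on attributes that take no part in any join. Given an SJFCQ $Q$ and $d\ge1$, add attributes $A_1,B_1,\dots,A_d,B_d$ to each of its relation names. Let $Q^d$ be the query that has a fresh variable at each new position. Let $\Sigma^d$ consist of the FDs $\{A_1,\dots,A_i\}\to B_i$, for $i\in[d]$, over each relation name. Thus, $\Sigma^2$ uses the chain of Example 1.

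**Theorem 2.** *The following hold for every SJFCQ $Q$.*

1. *If $\Sigma$ has an LHS chain, and $\gamma$ is defined as in Theorem 1 for the constrained relation names of $Q$, then*
$$\mathsf{eval}(Q)\le\mathsf{apx}(\Sigma,Q)\le\min\{\mathsf{minw}(Q),\ \mathsf{eval}(Q)+\gamma\}.$$

2. *We have $\mathsf{eval}(Q^d)=\mathsf{eval}(Q)=\mathsf{apx}(\Sigma^1,Q^1)$ for all $d\geq 1$, whereas*
$$\Big(1-\frac1{2d-1}\Big)\,\mathsf{minw}(Q)\ \le\ \mathsf{apx}(\Sigma^d,Q^d)\ \le\ \mathsf{minw}(Q).$$

The lower bound in item (2) comes from the following reduction. An atom is *isolated* if it shares no variable with another atom.

**Lemma 7.** *Let $Q$ be an SJFCQ without isolated atoms, let $d\ge2$, and put $\theta=1-1/(2d-1)$. An instance of $\mathsf{MinWeight}(Q)$ with $n$ facts and weights at most $W\ge1$ reduces to one ratio-$2$ approximation of $\sharp\mathsf{Repairs}(\Sigma^d,Q^d)$ on $O(n+W^{1/\theta}\log n)$ facts. The reduction takes time near-linear in this number.*

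*Proof.* Let $Q$ have $k$ atoms, and put $a=2d-1$ and $G=2(ak+\lceil k\log n\rceil+2)$. Let $q$ be the least positive integer with $q^{a-1}>W$.

For each relation name, build the database of Lemma 3, with parameters $G$ and $q$, on the new attributes. Fill the old attributes with fresh constants. These facts lie in no witness, since no atom is isolated. Next, extend each input fact of weight $w$ with the values that $f_w$ has on the new attributes. The extended fact joins the leaf of $f_w$, so it has the frequency of $f_w$, and no other frequency changes. The database has $O(n+Gq^a)=O(n+W^{1/\theta}\log n)$ facts.

The witnesses of $Q^d$ correspond to the at most $n^k$ witnesses of $Q$. If there is none, the count is zero. Otherwise, let $w^*$ be the optimum, and compute $\pi=p(f_0)$. By Lemma 3, $p(f_w)$ is within a factor $2^a$ of $\pi2^{-Gw}$. By the argument of Lemma 1, any $z$ within a factor $2$ of $\mathsf{rfreq}(Q^d)$ satisfies
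$$\big|\log(\pi^k/z)-Gw^*\big|\le ak+k\log n+1\le G/2-1.$$
Dividing by $G$ and rounding recovers $w^*$. ∎

*Proof of Theorem 2.* The count is positive exactly when $D\models Q$, which gives the lower bound in item (1). Rarities are at most $n$, so the weights in Proposition 1 are $O(n)$, and $\mathsf{apx}(\Sigma,Q)\le\mathsf{minw}(Q)$. The scheme of Theorem 1 spends time $\tilde O(n)$ per call, which gives the bound $\mathsf{eval}(Q)+\gamma$. In both cases, logarithmically many repetitions make the errors of the subroutine negligible.

For item (2), the new attributes can be filled with a constant, or projected away while keeping the least weight of each tuple. Hence $Q^d$ and $Q$ have the same exponents $\mathsf{eval}$ and $\mathsf{minw}$. Item (1) now gives everything except the lower bound for $d\ge2$.

If $Q$ has no isolated atom, this bound is Lemma 7 with $W=n$. In general, isolated atoms are minimized separately in linear time. We apply the reduction to the remaining atoms, and give each isolated atom a single matching fact. If no atoms remain, then $\mathsf{minw}(Q)=1$ and there is nothing to prove. ∎

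Letting $d$ tend to infinity gives our answer to Question 2.

**Corollary 1.** *The following are equivalent.*

1. *$\mathsf{apx}(\Sigma,Q)=\mathsf{eval}(Q)$ for every set $\Sigma$ of FDs with an LHS chain and every SJFCQ $Q$.*
2. *$\mathsf{minw}(Q)=\mathsf{eval}(Q)$ for every SJFCQ $Q$.*

**Acyclic Queries.** For acyclic $Q$, dynamic programming over a join tree [21] solves $\mathsf{MinWeight}(Q)$ in time $\tilde O(n)$. By Proposition 1, every acyclic SJFCQ therefore has an FPRAS running in time $\tilde O(n/\epsilon^2)$, under every LHS chain.

**The Triangle Query.** Let $Q$ be $R(x,y),S(y,z),T(z,x)$. We have $\mathsf{eval}(Q)\le2\omega/(\omega+1)<1.41$ by [2], where $\omega<2.372$ is the exponent of matrix multiplication [14]. By Theorem 2, approximate counting under primary keys takes time $O(n^{1.41})$.

Suppose that the same bound held for $(\Sigma^2,Q^2)$. By Lemma 7, the minimum weight of a triangle in an $N$-vertex graph with integer edge weights in $[0,N^{4/3}]$ could then be computed in time $\tilde O(N^{2.82})$. Truly subcubic algorithms for this kind of problem appeared only recently [1], and we know of none that is this fast.

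## 7 Conclusions and Future Work

Primary keys and LHS chains both admit an FPRAS, but they differ in how much work it takes. For self-join-free queries, we determined the worst-case number of query evaluations for every choice of chains, up to polylogarithmic factors. With at least two constrained relations, its exponent increases strictly with the common length of the chains and tends to $k-1$.

This bound applies to evaluation-based schemes only. For unrestricted algorithms, we showed that long chains make approximate counting essentially as costly as minimum-weight evaluation.

Two problems remain open:

1. Determine the number of evaluations needed for each individual query, including the dependence on $\epsilon$.
2. Decide, under a standard hypothesis, whether the time exponent $\mathsf{apx}(\Sigma^d,Q^d)$ can increase strictly with $d$.

## Appendix A. Proof of Proposition 1

As in [5, 11], we keep a short weighted list of instances, simplify them at random, and use coarse estimates to decide which ones to retain. The coarse estimate takes a maximum after a random rescaling, in the spirit of [3, 15]. The simplification is a variant of pivotal sampling [13].

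### A.1 Auxiliary Notions

Consider the blocktrees of the $k$ constrained relations of $Q$. A *layer* is the set of subblocks on one level of one tree. There are $K=O(1)$ layers, each with at most $n$ subblocks. Since $Q$ is self-join-free, every witness meets exactly one subblock of each layer. Let $\mathcal H$ be the family of $K$-element sets of subblocks obtained in this way. For a vector $x$ that assigns a number in $[0,1]$ to each subblock, put
$$\Phi(x)=\max_{e\in\mathcal H}\prod_{u\in e}x_u,$$
where a maximum over the empty set is $0$.

A *state* $\sigma$ gives, for each block, a probability distribution on its children. Let every block choose one child according to $\sigma$, independently. Write $\chi$ for the indicator vector of the chosen subblocks, and put
$$Z(\sigma)=\mathbb E\,\Phi(\chi).$$

The initial state $\sigma^0$ gives a child $u$ of a block $v$ the probability $r(u)/r(v)$. Under $\sigma^0$, the facts all of whose subblocks are chosen form a uniformly random repair of these relations. This follows by induction from the recurrences for $r$, and it is the sampler of [8]. Therefore
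$$Z(\sigma^0)=\mathsf{rfreq}(Q),\qquad p(f)=\prod_{u\ni f}\sigma^0_u .$$

### A.2 Auxiliary Technical Lemmas

**Lemma 8.** *Let $\xi$ be a random vector with entries in $[0,1]$ whose restrictions to the layers are independent. If $c\geq1$ and $\mathbb E\,\xi_u\le c\,\sigma_u$ for all $u$, then $\mathbb E\,\Phi(\xi)\le(2c)^KZ(\sigma)$.*

*Proof.* For a subset $E$ of one layer, write $\sigma(E)=\sum_{u\in E}\sigma_u$. Choices are exclusive within a block and independent across blocks. Hence some element of $E$ is chosen with probability at least
$$1-e^{-\sigma(E)}\ge\tfrac12\min\{1,\sigma(E)\}.$$

Take $\chi$ independent of $\xi$, and replace the layers of $\xi$ with those of $\chi$ one at a time. When all other layers are fixed, $\Phi$ has the form $\max_u\varphi_ux_u$ over the current layer, with $\varphi_u\in[0,1]$. With $E_t=\{u:\varphi_u>t\}$,
$$\mathbb E\max_u\varphi_u\xi_u\ \le\int_0^1\mathbb E\max_{u\in E_t}\xi_u\,dt\ \le\int_0^1\min\{1,c\,\sigma(E_t)\}\,dt\ \le\ 2c\,\mathbb E\max_u\varphi_u\chi_u .$$
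Thus each of the $K$ replacements loses a factor of at most $2c$. ∎

**Lemma 9 (Coarse Estimates).** *There is $\beta=O(\log^Kn)$ such that, for every state $\sigma$, $O(\log(1/\delta))$ instances of $\mathsf{MinWeight}(Q)$ yield a number $z$ with $Z(\sigma)\le z\le\beta Z(\sigma)$, except with probability $\delta$. In these instances, each constrained fact $f$ has weight within $O(\log n)$ of $-\log\prod_{u\ni f}\sigma_u$.*

*Proof.* Let $\Lambda=\lceil\log n\rceil$. Draw independent $J_u\in\{0,\dots,\Lambda\}$ with $\Pr(J_u\ge j)=2^{-j}$ for $0\le j\le\Lambda$, and put
$$\xi_u=\min\{1,2^{J_u}\sigma_u\}.$$
Since $\mathbb E\,2^{J_u}=\Lambda/2+1$, Lemma 8 and Markov's inequality give $\Phi(\xi)\le10(\Lambda+2)^KZ(\sigma)$ with probability at least $9/10$.

For a lower bound, fix a constant $c>0$ with $e^{1-1/(2c)}\le1/(20K)$. We first show that, for one layer and any $\varphi_u\ge0$, with $\mu=\mathbb E\max_u\varphi_u\chi_u$,
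$$\Pr\Big(\max_u\varphi_u\xi_u<c\mu\Big)\le\frac1{20K}.\tag{2}$$
We may assume that $\mu>0$. Put $y=c\mu$ and $E=\{u:\varphi_u\ge y,\ \sigma_u\varphi_u\ge y/n\}$. Then
$$\mu\ \le\ y+\sum_{u:\,\varphi_u\ge y}\sigma_u\varphi_u\ \le\ 2y+\sum_{u\in E}\sigma_u\varphi_u .$$
For $u\in E$, the event $\varphi_u\xi_u\ge y$ is the event $2^{J_u}\ge y/(\sigma_u\varphi_u)$. The threshold is at most $2^\Lambda$, so this event has probability at least $\min\{1,\sigma_u\varphi_u/(2y)\}$. By independence, all these events fail with probability at most $e^{-(\mu-2y)/(2y)}=e^{1-1/(2c)}$. This proves (2).

Let $\mu_i$ be the expectation over $\chi$ of $\Phi$ when the first $i$ layers are taken from $\xi$ and the others from $\chi$. Thus $\mu_0=Z(\sigma)$ and $\mu_K=\Phi(\xi)$. Fix the first $i-1$ layers of $\xi$. Each outcome of $\chi$ on the layers after $i$ determines coefficients $\varphi$ on layer $i$ and a value $\mu$. These values have mean $\mu_{i-1}$.

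By (2), the outcomes for which $\max_u\varphi_u\xi_u<c\mu$ contribute at most $\mu_{i-1}/(20K)$ to this mean, in expectation over layer $i$ of $\xi$. With probability at least $1-1/(10K)$, they contribute at most half of it, and then $\mu_i\ge(c/2)\mu_{i-1}$. Hence $\Phi(\xi)\ge(c/2)^KZ(\sigma)$ with probability at least $9/10$.

To compute $\Phi(\xi)$ approximately, put $\xi(f)=\prod_{u\ni f}\xi_u$. Omit the facts with $\xi(f)=0$, and give each remaining constrained fact a non-negative integer weight within $1$ of $-\log\xi(f)$. If $w^*$ is the optimum, then $2^{-w^*}$ is within a factor $2^k$ of $\Phi(\xi)$. Taking the median of independent repetitions and scaling it by a constant gives $z$. The claim on the weights follows from $\sigma_u\le\xi_u\le2^\Lambda\sigma_u$. ∎

A subblock is *live* if its probability is positive. The *excess* of a state is the number of live subblocks minus the number of blocks.

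**Lemma 10 (Thinning).** *From a state $\sigma$ with excess $x$, one can sample in $O(n)$ arithmetic operations a state $\sigma'$ such that:*

1. *$\mathbb E\,Z(\sigma')=Z(\sigma)$, and always $Z(\sigma')\le6^KZ(\sigma)$;*
2. *each $\sigma'_u$ is zero or lies in $[\sigma_u/2,\,3\sigma_u]$;*
3. *the excess of $\sigma'$ is at most $x$, and it is at most $7x/8$ except with probability $e^{-x/32}$.*

*Proof.* In each block, pair up the live children, leaving at most one unpaired and unchanged. Treat each pair $(u,v)$, where $\sigma_u\le\sigma_v$, independently:

- If $\sigma_v\le2\sigma_u$, give their combined probability to one of them, chosen in proportion to $\sigma_u$ and $\sigma_v$.
- Otherwise, replace $(\sigma_u,\sigma_v)$ with $(0,\sigma_u+\sigma_v)$ or with $(2\sigma_u,\sigma_v-\sigma_u)$, each with probability $1/2$.

Item (2) is immediate. We have $\mathbb E\,\sigma'=\sigma$, the blocks are treated independently, and $Z$ is linear in the distribution of each block. Hence $\mathbb E\,Z(\sigma')=Z(\sigma)$. The bound on $Z(\sigma')$ is Lemma 8 with $c=3$, applied to the indicator vector of $\sigma'$.

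There are at least $x/2$ pairs, and each independently loses a live member with probability at least $1/2$. The expected loss is at least $x/4$, so the Chernoff bound gives item (3). ∎

**Lemma 11 (Small Excess).** *If $\sigma$ has excess at most $s$, then $(2s+1)^K$ instances of $\mathsf{Eval}(Q)$ suffice to sample a number in $[0,(2s+1)^KZ(\sigma)]$ with mean $Z(\sigma)$.*

*Proof.* At most $2s$ subblocks have probability strictly between $0$ and $1$. Consider the sets $I$ that contain at most one of them from each layer. There are at most $(2s+1)^K$ such sets.

Call $I$ *winning* if $Q$ is entailed by the clean facts together with the facts whose subblocks all lie in $I$ or have probability $1$. One evaluation decides this. We have $\Phi(\chi)=1$ exactly when all members of some winning set are chosen.

Now apply the Karp–Luby estimator [16]. Put $\pi_I=\prod_{u\in I}\sigma_u$, and let $S$ be the sum of $\pi_I$ over the winning sets. If $S=0$, output $0$. Otherwise, draw a winning $I$ with probability $\pi_I/S$, and draw $\chi$ conditioned on all of $I$ being chosen. Output $S/N$, where $N$ is the number of winning sets that are entirely chosen.

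An outcome $\chi$ with $N\geq1$ is drawn with probability $N\Pr(\chi)/S$, so the mean is $Z(\sigma)$. The output is at most $S$, and each winning set has $\pi_I\le Z(\sigma)$. ∎

### A.3 The Algorithm

For a sufficiently large constant $C$, put
$$L=\lceil8\ln(Kn)\rceil,\qquad s=\lceil C\log(n/\epsilon)\rceil,\qquad\Gamma=(2s+1)^K\ge6^K,$$
$$\eta=\frac{\epsilon}{8(L+1)},\qquad M=\Big\lceil\frac{100(L+1)\Gamma\beta}{\eta^2}\Big\rceil .$$
Then $M=\tilde O(1/\epsilon^2)$, and the choice of $C$ ensures that $LMe^{-s/32}\le1/100$.

The algorithm keeps a list of states $\sigma_j$ with coefficients $\lambda_j>0$. The *value* of the list is $V=\sum_j\lambda_jZ(\sigma_j)$. Initially, the list contains only $\sigma^0$, with coefficient $1$. Each of $L$ rounds proceeds as follows.

1. Compute an estimate $z_j$ of each $Z(\sigma_j)$ by Lemma 9, with $\delta=1/(100(L+1)M)$. Put $S=\sum_j\lambda_jz_j$. If $S=0$, output $0$.
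2. Draw $M$ indices independently, each equal to $j$ with probability $\lambda_jz_j/S$.
3. For each draw $j$, put an independent thinning of $\sigma_j$ in the new list, with coefficient $S/(Mz_j)$.

If some state now has excess above $s$, the algorithm aborts. Otherwise, it runs a last round in which each draw $j$ produces $S/(Mz_j)$ times an independent sample from Lemma 11. The sum of these numbers is the final value, and it is our estimate of $\mathsf{rfreq}(Q)$.

**Correctness.** All coarse estimates are correct except with probability $1/100$. Except with a further probability $1/100$, every thinning of a state with excess above $s$ multiplies the excess by at most $7/8$. The initial excess is at most $Kn$, and $(7/8)^LKn\le1$, so in that case the algorithm does not abort.

Fix a round, the list at its start, and correct estimates $z_j$. Then $S\le\beta V$, and $S=0$ only if $V=0$. If $S>0$, the new value $V'$ is the average of $M$ independent copies of a variable $SY/z_j$. Here $Y$ is the value of $Z$ on the thinned state or, in the last round, the sample from Lemma 11.

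Given $j$, the variable $Y$ has mean $Z(\sigma_j)$ and is at most $\Gamma z_j$. Hence $SY/z_j$ has mean $V$ and lies in $[0,\Gamma\beta V]$, so its variance is at most $\Gamma\beta V^2$. By Chebyshev's inequality,
$$\Pr\big(|V'-V|>\eta V\big)\le\frac{\Gamma\beta}{M\eta^2}\le\frac1{100(L+1)} .$$
Thus, with probability at least $97/100$, each of the $L+1$ rounds changes the value by a factor in $[1-\eta,1+\eta]$.

**Precision.** Probabilities and coefficients are formed from positive numbers by sums, products, quotients, and differences $\sigma_v-\sigma_u$ with $\sigma_v>2\sigma_u$. For any constant $C'$, floating-point numbers with $O(\log(n/\epsilon))$ bits therefore carry out a round with relative error $\rho=(\epsilon/n)^{C'}$. We regard the stored numbers of a block as describing the distribution proportional to them.

The function $Z$ is a polynomial with non-negative coefficients and degree at most $Kn$. So rounding, at the start and after each round, changes the value by a factor $1\pm O(n\rho)$. For large $C'$, this factor lies in $[1-\eta,1+\eta]$, and the rounding of sampling probabilities changes the distribution of the run by at most $1/100$ in total variation.

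There are at most $2L+3$ factors in $[1-\eta,1+\eta]$ altogether, and $(2L+3)\eta\le3\epsilon/8$. The relative error is thus at most $\epsilon$ with probability above $2/3$. Multiplying by $r(D)$ gives the estimate of the count.

**Cost.** The algorithm handles $O(LM)=\tilde O(1/\epsilon^2)$ states. Each takes time $\tilde O(n)$ and polylogarithmically many instances of $\mathsf{Eval}(Q)$ and $\mathsf{MinWeight}(Q)$.

By item (2) of Lemma 10, every positive probability $\sigma_u$ that occurs is within a factor $2^{O(L)}=n^{O(1)}$ of $\sigma^0_u$. By Lemma 9, every weight given to a constrained fact is therefore within $O(\log n)$ of its rarity. This proves Proposition 1. ∎
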